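# A MUSIC ALGORITHM WITH EXACTLY UNBIASED NULLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spike MUSIC and G-MUSIC reweight the sample eigenvectors so that the error of the MUSIC null spectrum disappears when the numbers of sensors $M$ and of snapshots $N$ grow together. We ask whether other weights can remove the bias at finite $M$ and $N$. We consider $K<M<N$ deterministic sources in white complex Gaussian noise, with $K$ and the noise variance known. The noise projector has no unbiased estimator. However, we construct weights for which the mean is exactly a positive multiple of this projector, at every size and every SNR.

Suppose that $M/N\to c\in]0,1[$, that the signal matrix is bounded, and that the G-MUSIC separation condition holds with a known threshold and margin. The estimator can then be chosen within $O_P(1/N)$ of G-MUSIC in operator norm. Its null spectrum has mean square error $O(1/N)$ and a bias smaller than every power of $1/N$, even if $K$ is proportional to $N$. For $K=o(N)$, strictly below the separation threshold, no estimator with exact nulls is uniformly consistent in mean square.

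*Index Terms*: DoA, MUSIC, Unbiased estimation, Random matrices, Spiked model

## 1. INTRODUCTION

MUSIC locates sources at the zeros of a quadratic form of the noise projector, called the null spectrum. With finitely many snapshots, the bias of the sample null spectrum fills these zeros in, which limits the resolution [2]. Corrections of the leading bias term for fixed $M$ and large $N$ are compared in [3]. When $M$ and $N$ are comparable, G-MUSIC [4, 5] restores consistency by weighting all the sample eigenvectors. Vallet et al. [1] showed that, for fixed $K$, it is enough to weight the $K$ principal ones. Their second experiment, in which this spike estimator departs from G-MUSIC, shows that asymptotically negligible terms can matter at realistic sizes. Later work gave central limit theorems [6, 7, 8] and resolution probabilities [9]. These guarantees are all asymptotic. General bias reduction methods for Gaussian models [10] also leave a remainder.

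Our purpose is to find weights that are exact. Since a scalar factor does not move the zeros of the null spectrum, we ask for a mean equal to a positive multiple of the projector. We show that this is always possible. Under the separation condition, it only requires an $O_P(1/N)$ change in the G-MUSIC weights, whatever the number of sources. To our knowledge, it was not known that exact nulls and large-array consistency could be combined.

Several ingredients are borrowed. Unbiased estimation of a polynomial approximation is a standard device [11], applied to covariance spectra in [12]. The polynomial expression of a projector comes from the Cayley–Hamilton theorem [13]. Making two independent copies of a Gaussian observation is known as data fission [14], and the low bias of asymmetric data matrices was exploited in [15]. The main difficulty here is that the polynomial we need can have degree larger than $N$.

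Section 2 states the problem and Section 3 collects the tools. Section 4 constructs and analyzes the estimator. Section 5 gives a wideband application and the limits of the results.

## 2. MODEL AND PROBLEM STATEMENT

As in [1], we observe the $M\times N$ matrix $\Sigma=B+W$. The deterministic matrix $B=N^{-1/2}AS$ has rank $K$, with $1\le K<M<N$, and its range is spanned by the steering vectors $a(\theta_k)$. The entries of $W$ are independent centered circular Gaussian variables of variance $t=\sigma^2/N$. Both $K$ and $\sigma$ are known, and we put $\nu=N-M$.

Let $\lambda_1\ge\dots\ge\lambda_K$ be the nonzero eigenvalues of $BB^H$, and set $\lambda_i=0$ for $i>K$. Let $\Pi$ be the orthogonal projector on $\ker B^H$. For a unit vector $a$, the null spectrum is $a^H\Pi a=1-\eta$ in the notation of [1]. The eigenvalues and eigenvectors of $\Sigma\Sigma^H$ are $\hat\lambda_1>\dots>\hat\lambda_M$ and $\hat u_1,\dots,\hat u_M$.

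We say that a matrix statistic $T(\Sigma)$ has **exact nulls** if, for every $B$ of rank $K$, it is integrable and
$$\mathbb E_B\,T=\alpha(B)\,\Pi\quad\text{for some }\alpha(B)>0. \tag{1}$$

To recall G-MUSIC, define for $x\in\mathbb C^M$
$$\rho_j(z)=\frac1{z-x_j},\qquad b_x=1-t\sum_{j=1}^M\rho_j,\qquad w_x=zb_x^2-t\nu b_x .$$
We write $\hat b,\hat w$ when $x=(\hat\lambda_j)$. The function $\hat b$ increases between its poles, and each pole is followed by one real zero. The G-MUSIC estimator of $\Pi$ [5, 8] is
$$\hat\Pi_G=I-\frac1{2\pi i}\oint\frac{\hat w'(z)}{\hat b(z)}\,(zI-\Sigma\Sigma^H)^{-1}dz, \tag{2}$$
where the contour encloses exactly the $K$ largest poles and the $K$ largest zeros of $\hat b$.

In asymptotic statements, $\sigma$ is fixed, $M/N\to c\in]0,1[$, and $K$ may depend on $N$. The letters $C,\kappa$ denote positive constants independent of $N$, which may change from line to line. Set
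$$s(w)=t\sum_{k=1}^K\frac{\lambda_k}{|w-\lambda_k|^2}+t|w|\Big(\sum_{i=1}^M\frac1{|w-\lambda_i|^2}\Big)^{1/2}\Big(\sum_{i=1}^N\frac1{|w-\lambda_i|^2}\Big)^{1/2}.$$

**Assumption S.** *There are $\tau>0$ and $\epsilon\in]0,1/2]$ such that, for all large $N$,*
$$\tau+\epsilon\le\lambda_K\le\lambda_1\le1/\epsilon,\qquad s(\tau)\le1-\epsilon .$$

This is the G-MUSIC separation condition with a uniform margin (Remark 2). If $K=o(N)$, then $s(\tau)=\sigma^2\sqrt c/\tau+o(1)$. For bounded $\lambda_1$, the assumption then reduces to the condition $\liminf\lambda_K>\sigma^2\sqrt c$ of [1].

## 3. LARGE RANDOM MATRICES AND UNBIASED POLYNOMIALS

We first recall two known results. Put
$$\beta(w)=1+t\sum_{i=1}^M\frac1{w-\lambda_i},\qquad \psi(w)=w\beta(w)^2+t\nu\beta(w).$$

**Theorem 1** ([16, 17]). *Assume $\sup_N\|B\|<\infty$. There is a compactly supported probability measure $\mu_N$, with Stieltjes transform $m_N$, such that $b_N=1+tMm_N$ and $w_N=zb_N^2-t\nu b_N$ satisfy*
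$$b_N(z)\,\beta(w_N(z))=1,\qquad \psi(w_N(z))=z\qquad(z\in\mathbb C^+).$$
*Almost surely, $\hat b-b_N\to0$ on $\mathbb C^+$. If a fixed neighborhood of $[y,y']$ avoids $\operatorname{supp}\mu_N$ for all large $N$, then almost surely, for large $N$, this interval contains no $\hat\lambda_i$ and*
$$\#\{i:\hat\lambda_i>y'\}=\#\{i\le M:\lambda_i>w_N(y')\}.$$

**Theorem 2** ([18]). *Let $X=A_0+\sum_jg_jA_j$, with $A_j$ Hermitian of size $O(N)$ and $g_j$ independent standard real Gaussian variables. Assume that $\|\sum_{j\ge1}A_j^2\|=O(1)$ and that the covariance matrix of the entries of $X$ has norm $O(1/N)$. Let $X_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$, with $s_j$ free standard semicircular operators. With probability tending to one, the spectrum of $X$ lies within $o(1)$ of that of $X_{\rm free}$.*

We next describe the unbiased estimator of a polynomial. Let $Z_0,Z_1,Z_2$ be independent copies of $W$, independent of $\Sigma$. For a polynomial function $F$ of the entries of an $M\times M$ matrix, define
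$$F^\sharp(\Sigma)=\mathbb E_{Z_0}F\big((\Sigma+Z_0)(\Sigma-Z_0)^H\big).$$
We also write $Z=(Z_1,Z_2)$ and $R_Z=(B+Z_1)(B+Z_2)^H$. Finally, $\partial_{il}=\partial/\partial\Sigma_{il}$ and $\mathcal L=\sum_{i,l}\bar\partial_{il}\partial_{il}$. The following is the Segal–Bargmann isometry (see [19]).

**Lemma 1.** *We have $F^\sharp=e^{-t\mathcal L}[F(\Sigma\Sigma^H)]$ and, entry by entry,*
$$\mathbb E\,F^\sharp(\Sigma)=F(BB^H)=\mathbb E\,F(R_Z),\qquad \mathbb E|F^\sharp(\Sigma)|^2=\mathbb E|F(R_Z)|^2 .$$

*Proof.* We prove the same identities for any polynomial in $X$ and $\bar Y$ in place of $F(XY^H)$. By translation and independence, it suffices to treat one coordinate, with $B=0$, and to use the generating function $e^{px+q\bar y}$. Its transform is $e^{px+q\bar x-tpq}$, which has mean one. Two such transforms have inner product $e^{t(p\bar p'+q\bar q')}$, as do the functions $e^{pZ_1+q\bar Z_2}$. □

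**Remark 1.** If $F$ is matrix valued and commutes with unitary conjugation, then $F^\sharp(U_1\Sigma U_2)=U_1F^\sharp(\Sigma)U_1^H$ for all unitary $U_1,U_2$. Taking all three matrices diagonal shows that $F^\sharp$ is diagonal at a diagonal $\Sigma$. Hence $F^\sharp=\sum_i\omega_i\hat u_i\hat u_i^H$, with weights that depend only on the $\hat\lambda_j$.

**Lemma 2.** *Let $\chi$ be a polynomial in one variable with $\chi(0)=0$, and let $h'(\lambda)=\chi(\lambda)/\lambda$. The weights of $\chi^\sharp$ are the values at $x=(\hat\lambda_j)$ of*
$$\omega_i=\big(x_i-t(\nu+1)\big)g_i-tx_i\frac{\partial g_i}{\partial x_i}-t\sum_{j\ne i}\frac{x_ig_i-x_jg_j}{x_i-x_j}, \tag{3}$$
*where, for a contour enclosing all the $x_i$,*
$$g_j=\frac1{2\pi i}\oint\rho_j\,\big[h(\mathcal D)\rho_j\big]\,dz,\qquad \mathcal D=z(b_x-t\partial_z)^2-t(\nu+1)(b_x-t\partial_z). \tag{4}$$

*Proof.* Write $(\operatorname{tr}h)^\sharp=g(x)$, a symmetric polynomial in the eigenvalues, and let $g_i=\partial g/\partial x_i$. Let $L=z\partial_z^2+(\nu+1)\partial_z$, and let $L_i$ be this operator acting on $x_i$. At $\Sigma=[\operatorname{diag}(\sqrt{x_j}),0]$, second order perturbation of the eigenvalues gives
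$$\sum_l\bar\partial_{il}\partial_{il}\,g=L_ig+\sum_{j\ne i}\frac{x_ig_i-x_jg_j}{x_i-x_j}. \tag{5}$$
We also have
$$\chi(\Sigma\Sigma^H)_{ii}=\sum_l\Sigma_{il}\partial_{il}\operatorname{tr}h(\Sigma\Sigma^H),\qquad e^{-t\mathcal L}\Sigma_{il}=(\Sigma_{il}-t\bar\partial_{il})e^{-t\mathcal L}.$$
Together with (5), this proves (3).

It remains to identify $g_j$. Let $\Delta$ be the Vandermonde determinant of $x$. Then $\sum_iL_i\Delta=0$, since it is antisymmetric and of lower degree than $\Delta$. Formula (5) holds for every symmetric polynomial, and summing it gives the classical radial form $\mathcal L=\Delta^{-1}(\sum_iL_i)\Delta$ [20]. Since $[L,z]=2z\partial_z+\nu+1$ and $[L,[L,z]]=2L$,
$$\mathcal X:=e^{-tL}ze^{tL}=z(1-t\partial_z)^2-t(\nu+1)(1-t\partial_z).$$
Consequently $\Delta g=\sum_ih(\mathcal X_i)\Delta$. With $p(z)=\prod_j(z-x_j)$ and $p_i=p\rho_i$, this reads
$$g=\sum_i\frac{(h(\mathcal X)p_i)(x_i)}{p_i(x_i)}.$$
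This is the trace of the map $q\mapsto h(\mathcal X)q \bmod p$ on polynomials of degree less than $M$, computed in the basis $(p_i)$.

Differentiating the division $f=pQ+(f\bmod p)$ shows that
$$\frac{\partial}{\partial x_j}(f\bmod p)=Q(x_j)\,p_j,\qquad Q(x_j)=\frac1{2\pi i}\oint\frac{f\rho_j}{p}\,dz .$$
The derivative of our map therefore has its range spanned by $p_j$, and its trace is $Q(x_j)$ for $f=h(\mathcal X)p_j$. Since $p^{-1}\mathcal Xp=\mathcal D$, we obtain (4). □

We now draw two consequences of separation. Let $\mathcal C_0$ be the circle $|w|=\tau-2\delta$, and let $\mathcal C_1$ be the boundary of
$$\{\tau+2\delta\le|w|\le\varrho,\ |\arg w|\le\pi-2\delta\}.$$
Both are positively oriented, and we put $\gamma_i=\psi(\mathcal C_i)$.

**Lemma 3.** *Under Assumption S, the following holds for $\varrho$ large and then $\delta$ small, depending only on $\tau,\epsilon,\sigma$.*

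*(a) On $\mathcal C_0\cup\mathcal C_1$, we have $s\le1-\epsilon/2$ and $|w-\lambda_i|\ge\kappa$. The curve $\mathcal C_1$ encloses $\lambda_1,\dots,\lambda_K$.*

*(b) The $\gamma_i$ are bounded and have bounded length. Every subsequence has a further subsequence along which, almost surely, $\hat w(\psi(w))\to w$ uniformly on $\mathcal C_0\cup\mathcal C_1$ and, for large $N$:*

- *the $\gamma_i$ stay at distance at least $\kappa$ from the $\hat\lambda_j$;*
- *$\gamma_1$ is an admissible contour in (2);*
- *the eigenvalues enclosed by $\gamma_0$ are $\hat\lambda_{K+1},\dots,\hat\lambda_M$.*

*Proof.* On $|w|=\tau$ we have $|w-\lambda_i|\ge|\tau-\lambda_i|$, so $s(w)\le s(\tau)$. For $y>0$, put $f=\sum_{k\le K}(y+\lambda_k)^{-2}$, $q=y^2f$, $M'=M-K$ and $N'=N-K$. Then
$$\frac{s(-y)}t=\sum_{k\le K}\frac1{y+\lambda_k}+\sqrt f\,\Big(\sqrt{q+M'+N'+M'N'/q}-\sqrt q\Big).$$
As $y$ grows, $f$ decreases and $q$ increases, and the bracket decreases in $q$. Thus $s(-y)$ decreases. Also, $s\le1/2$ on $|w|\ge\varrho$ for a large $\varrho\ge2/\epsilon$.

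Hence $s\le1-\epsilon$ on $\{|w|=\tau\}\cup\,]-\infty,-\tau]\cup\{|w|\ge\varrho\}$. This set stays away from the $\lambda_i$, so $s$ is Lipschitz near it, uniformly in $N$. Therefore $s\le1-\epsilon/2$ on a neighborhood $\Omega$ of fixed width. For small $\delta$, $\Omega$ contains both curves, which proves (a).

For $w,w'\in\Omega$, let $d_i=t/((w-\lambda_i)(w'-\lambda_i))$, $u=\sum_i\lambda_id_i$, $v=\sum_{i\le M}d_i$ and $\tilde v=\sum_{i\le N}d_i$. Direct computation gives
$$\beta(w)=1-u+w'v,\qquad \frac{\psi(w)-\psi(w')}{w-w'}=(1-u)^2-ww'v\tilde v. \tag{6}$$
By Cauchy–Schwarz, $|u|+|ww'v\tilde v|^{1/2}\le\sqrt{s(w)s(w')}$. The quotient in (6) thus has modulus between $\epsilon^2/4$ and $4$, and it is positive when $w'=\bar w$. So $\psi$ is bi-Lipschitz on $\Omega$ and preserves the sign of the imaginary part. Since $v\le\tilde v$ for real $w=w'$, we also get $\beta>0$ on $\Omega\cap\mathbb R$.

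Theorem 1 and injectivity give $w_N(\psi(w))=w$ for large $w\in\mathbb C^+$. This extends to the connected set $\Omega\cap\mathbb C^+$, where $b_N\circ\psi=1/\beta$. Hence $m_N$ extends with real values to $\psi(\Omega\cap\mathbb R)$, and this set avoids $\operatorname{supp}\mu_N$.

Pass to a subsequence along which $\psi$ converges locally uniformly on $\Omega$. The $\gamma_i$ meet the real axis only at the images of $-\tau+2\delta$, $\tau-2\delta$, $\tau+2\delta$ and $\varrho$. By Theorem 1, these four points stay away from the $\hat\lambda_j$ and have respectively $M,K,K,0$ of them on their right. This gives the assertions on the eigenvalues and shows that the $\gamma_i$ are positively oriented.

By Montel's theorem, $\hat b-b_N\to0$ uniformly near the $\gamma_i$, so $\hat w(\psi(w))\to w$. In particular, $\hat b>0$ at both real points of $\gamma_1$. By interlacing, $\gamma_1$ encloses exactly the $K$ largest zeros of $\hat b$. □

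**Remark 2.** In [5], the gaps of $\operatorname{supp}\mu_N$ are the images under $\psi$ of the real points where $\psi'>0$ and $\beta>0$. Separation means that such a point $\tau$ lies in $]0,\lambda_K[$. By (6) and $v\le\tilde v$, these two inequalities together are equivalent to $s(\tau)<1$.

For $r>0$, let $\mathcal G_r$ be the closed set of pairs $Z$ such that $\|Z_1\|,\|Z_2\|\le1/r$ and the matrix
$$H=\begin{bmatrix}wI_M&B+\vartheta Z_1\\(B+\vartheta Z_2)^H&I_N\end{bmatrix}$$
has smallest singular value at least $r$ for all $w\in\mathcal C_0\cup\mathcal C_1$ and $\vartheta\in[0,1]$.

**Lemma 4.** *Under Assumption S, there is $r\in]0,1/2[$ such that $\mathbb P(Z\in\mathcal G_{2r})\to1$. If $Z\in\mathcal G_r$, then $\|(wI-R_Z)^{-1}\|\le1/r$ on both curves, and $R_Z$ has $K$ eigenvalues inside $\mathcal C_1$ and $M-K$ inside $\mathcal C_0$.*

*Proof.* The resolvent is the upper left block of $H^{-1}$ at $\vartheta=1$. The eigenvalue count follows by continuity in $\vartheta$.

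For the first assertion, the norms $\|Z_i\|$ are bounded with probability tending to one, so a fixed finite net in $(w,\vartheta)$ suffices. Apply Theorem 2 to the Hermitian dilation of $H$. It remains to show that $\|H_{\rm free}^{-1}\|\le C$, uniformly in $(w,\vartheta)$.

Let $G$ be the inverse of $H$ at $\vartheta=0$. It is bounded, with blocks
$$G_{11}=(wI-BB^H)^{-1},\quad G_{12}=-G_{11}B,\quad G_{21}=-B^HG_{11},\quad G_{22}=w(wI-B^HB)^{-1}.$$
In the free model, each noise entry becomes $\sqrt t(\ell_e+\ell_e'^*)$, where the $\ell_e,\ell_e'$ are creation operators on the full Fock space. They are isometries with mutually orthogonal ranges. Let $E_e$ run over the matrix units of the two off-diagonal blocks, and put
$$J=\sqrt t\sum_eE_e\otimes\ell_e,\qquad J'=\sqrt t\sum_eE_e^H\otimes\ell_e'.$$
Since $J'^*GJ=0$,
$$H_{\rm free}=G^{-1}(I+\vartheta GJ'^*)(I+\vartheta GJ).$$
By induction, $((GJ)^j)^*(GJ)^j=\operatorname{diag}(p_jI_M,q_jI_N)$, where $p_0=q_0=1$ and
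$$\begin{bmatrix}p_{j+1}\\q_{j+1}\end{bmatrix}=t\begin{bmatrix}\|G_{12}\|_F^2&\|G_{22}\|_F^2\\\|G_{11}\|_F^2&\|G_{21}\|_F^2\end{bmatrix}\begin{bmatrix}p_j\\q_j\end{bmatrix}.$$
The matrix of this recursion is bounded and has spectral radius $s(w)\le1-\epsilon/2$. The Neumann series for $(I+\vartheta GJ)^{-1}$ therefore converges with a uniform bound. The other factor equals $G(I+\vartheta G^HJ')^*G^{-1}$ and is treated in the same way. □

## 4. MAIN RESULTS

Let $\mathcal A_K(X)$ be the coefficient of $y^K$ in the adjugate matrix $\operatorname{adj}(I+yX)$. We call *filter* a real polynomial $\chi$ that vanishes at $0$ and is positive on $]0,\infty[$. The proposed estimator is
$$T_\chi=(\mathcal A_K\circ\chi)^\sharp .$$
Below, $e_j$ is the $j$th elementary symmetric polynomial and $(m)_j=m(m+1)\cdots(m+j-1)$.

**Theorem 3** (Exact nulls). *For all $1\le K<M<N$, every filter $\chi$ and every $B$ of rank $K$,*
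$$\mathbb E_B\,T_\chi=\Big(\prod_{k=1}^K\chi(\lambda_k)\Big)\Pi .$$
*Moreover, $T_\chi=\sum_i\omega_i\hat u_i\hat u_i^H$ with real weights depending only on the sample eigenvalues. For $\chi(\lambda)=\lambda$, these are*
$$\omega_i=\sum_{j=0}^K\frac{(-t)^j}{j!}(M-K)_j(N-K+1)_j\;e_{K-j}\big((\hat\lambda_l)_{l\ne i}\big). \tag{7}$$

*Proof.* The matrix $\mathcal A_K(\chi(BB^H))$ has the eigenvectors of $BB^H$ and the eigenvalues $e_K((\chi(\lambda_l))_{l\ne i})$. For $i\le K$, only $K-1$ arguments are nonzero, so this eigenvalue vanishes. For $i>K$ it equals $\prod_k\chi(\lambda_k)$. Lemma 1 gives the mean, and Remark 1 gives the form of $T_\chi$. The symmetry $Z_0\to-Z_0$ shows that $T_\chi$ is Hermitian.

Let $f_k$ be the sum of the squared moduli of the $k\times k$ minors of $\Sigma$ that avoid row $i$. By Cauchy–Binet, $\mathcal A_K(\Sigma\Sigma^H)_{ii}=f_K$. Counting the ways to add a row and a column to a minor gives $\mathcal Lf_k=(M-k)(N-k+1)f_{k-1}$. Evaluating $e^{-t\mathcal L}f_K$ at a diagonal $\Sigma$ gives (7). □

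Formula (7) can be read as a deconvolution for the rectangular polynomial convolution of [21].

For large arrays, we choose the filter close to $0$ on $\mathcal K_0$ and close to $1$ on $\mathcal K_1$, where
$$\mathcal K_0=\{|w|\le\tau-\delta\},\qquad \mathcal K_1=\{\tau+\delta\le|w|\le2\varrho,\ |\arg w|\le\pi-\delta\}.$$
The complement of $\mathcal K_0\cup\mathcal K_1$ is connected. Runge's theorem thus provides a real polynomial $q$ with $q(0)=0$ and $|q-j|\le1/10$ on $\mathcal K_j$, for $j=0,1$. Set
$$\chi_n(\lambda)=\Big(\sum_{l=m+1}^{2m+1}\binom{2m+1}{l}q(\lambda)^l(1-q(\lambda))^{2m+1-l}\Big)^2+2^{-m}\lambda,$$
with $m$ the largest integer for which the degree is at most $n$. On $\mathcal K_j$, the sum is within $0.44^m$ of $j$. So for large $n$, $\chi_n$ is a filter and
$$|\chi_n-j|\le e^{-\kappa n}\quad\text{on }\mathcal K_j,\qquad j=0,1. \tag{8}$$
It depends only on $n,\tau,\epsilon,\sigma$.

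**Theorem 4** (Large arrays). *Let Assumption S hold, with any $K<M$. Let $n/\log N\to\infty$ and $n\le N^{1/3}$. Then the estimator $T=T_{\chi_n}$, which has exact nulls, satisfies*

*(i) $\|\mathbb E\,T-\Pi\|=O(e^{-\kappa n})$;*

*(ii) $\sup_{\|a\|=\|a'\|=1}\mathbb E|a^H(T-\Pi)a'|^2=O(1/N)$;*

*(iii) $\|T-\hat\Pi_G\|=O_P(1/N)$.*

*Proof.* Write $\chi=\chi_n$. Statement (i) follows from Theorem 3 and (8), because $n\gg\log K$.

*Step 1: we show that*
$$\mathbb E\|T-(I-\chi^\sharp)\|_F^2=O(e^{-\kappa n}). \tag{9}$$
By Lemma 1, the left side equals $\mathbb E\|Y\|_F^2$, where $Y=\mathcal A_K(\chi(R_Z))-I+\chi(R_Z)$.

Let $P$ be an idempotent of rank $K$ with $\|P\|\le C$, so that $\mathcal A_K(P)=I-P$. For any matrix $E$,
$$\operatorname{adj}(I+y(P+E))=\operatorname{adj}\big(I+y(I+yP)^{-1}E\big)\,(1+y)^K(I+yP)^{-1}.$$
On $|y|=M$, both $(1+y)^K/y^K$ and $(I+yP)^{-1}=I-yP/(1+y)$ are bounded. Up to signs and transposition, the adjugate is the $(M-1)$th exterior power. Cauchy's formula on this circle therefore gives
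$$\|\mathcal A_K(P+E)-I+P\|\le C\big((1+CM\|E\|)^M-1\big), \tag{10}$$
$$\|\mathcal A_K(P+E)\|\le C\prod_{i=1}^M\big(1+CM\sigma_i(E)\big), \tag{11}$$
where the $\sigma_i(E)$ are the singular values of $E$.

Let $d$ be the Frobenius distance from $Z$ to $\mathcal G_{2r}$. Lemma 4 and Gaussian isoperimetry give $\mathbb P(d>y)\le e^{-y^2/t}$ for large $N$.

If $d\le r$, then $Z\in\mathcal G_r$, and
$$\chi(R_Z)=\frac1{2\pi i}\oint_{\mathcal C_0\cup\mathcal C_1}\chi(w)(wI-R_Z)^{-1}dw=P+O(e^{-\kappa n}), \tag{12}$$
where $P$ is the Riesz projector associated with $\mathcal C_1$. By (10), $\|Y\|\le CM^2e^{-\kappa n}$.

If $d>r$, consider the difference between $Z$ and its nearest point in $\mathcal G_{2r}$. Its two blocks have at most $d^2/r^2$ singular values above $r$ in total. Removing these components gives $Z'\in\mathcal G_r$ with $\operatorname{rank}(R_Z-R_{Z'})\le d^2/r^2$. Since
$$R_Z^j-R_{Z'}^j=\sum_{l<j}R_{Z'}^l(R_Z-R_{Z'})R_Z^{j-1-l},$$
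the matrix $\chi(R_Z)-\chi(R_{Z'})$ has rank at most $nd^2/r^2$. Its norm is at most $(2+d)^{Cn}$, because (8) bounds the coefficients of $\chi$ by $C^n$. Applying (12) to $Z'$, and then (11), we get
$$\|Y\|\le\exp\big(Cn\min(nd^2,M)\log(2+d)\big)\le e^{d^2/(4t)}$$
for large $N$. For the last inequality, use the bound $nd^2$ when $d\le N$ and the bound $M$ when $d>N$. Thus $\mathbb E[\|Y\|^2;\,d>r]\le2e^{-r^2/(2t)}$, and (9) follows.

*Step 2: proof of (ii).* By the integral in (12), the gradient of $Z\mapsto a^H\chi(R_Z)a'$ is bounded when $d\le r$. When $d>r$, it is at most $(2+d)^{Cn}\le e^{d^2/(4t)}$. The Gaussian Poincaré inequality bounds the variance of this function by $Ct$. By Lemma 1,
$$\mathbb E|a^H(\chi^\sharp-\chi(BB^H))a'|^2\le Ct .$$
We conclude with (9) and $\|I-\chi(BB^H)-\Pi\|\le e^{-\kappa n}$.

*Step 3: proof of (iii).* By (9), it suffices to compare the weights (3) with those of $I-\hat\Pi_G$. Tightness can be checked along subsequences, so we work in the setting of Lemma 3(b).

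Let $x$ range over the complex polydisc $\max_j|x_j-\hat\lambda_j|\le r_0$, with $r_0$ a small constant. Near the $\gamma_i$, the function $w_x(z)$ is uniformly Lipschitz in $z$, and in $x$ for the maximum norm. Moreover,
$$\mathcal D=w_x+t(a_0+a_1\partial_z)+t^2z\partial_z^2,$$
where $a_0=-zb_x'-b_x$ and $a_1=t(\nu+1)-2zb_x$ are bounded.

Fix $z_0\in\gamma_i$ and put $w_0=w_x(z_0)$. Since $\mathcal C_i$ lies in the interior of $\mathcal K_i$, there is a constant $\zeta>0$ such that the disc $|w-w_0|\le4\zeta$ lies in $\mathcal K_i$ and stays away from $0$. The Taylor coefficients of $h$ at $w_0$ are therefore at most $C(4\zeta)^{-j}$ for $j\ge1$.

Choose a disc of fixed radius around $z_0$ on which $|w_x-w_0|\le\zeta$. Let $f$ be holomorphic and bounded by one on this disc, and let $1\le j\le n$. If the radius is reduced by $1/j$ of its initial value, Cauchy's estimates bound the operator $\mathcal D-w_x$ by $Ctj$. We expand the $j$th power and reduce the radius at each factor. The term $(w_x-w_0)^jf$ vanishes at $z_0$, so
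$$|[(\mathcal D-w_0)^jf](z_0)|\le(\zeta+Ctj)^j-\zeta^j\le Ctj^2(2\zeta)^{j-1}.$$
Summing the Taylor expansion of $h$ gives $[h(\mathcal D)f](z_0)=h(w_0)f(z_0)+O(t)$.

Insert this in (4), on the contour $\gamma_0\cup\gamma_1$. Integrate by parts using $\rho_j^2=-\rho_j'$, and apply (8). We obtain
$$g_j=\frac1{2\pi i}\oint_{\gamma_1}\frac{w_x'}{w_x}\rho_j\,dz+r_j(x),\qquad r_j=O(t),$$
uniformly in $j$ and on the polydisc. The $r_j$ are holomorphic, and $r_i=r_j$ when $x_i=x_j$. At the center of the polydisc, Cauchy's estimates thus give
$$\frac{\partial g_i}{\partial x_i}=O(1),\qquad \frac{x_ir_i-x_jr_j}{x_i-x_j}=O(t).$$
Indeed, the second bound is immediate if $|x_i-x_j|\ge r_0/2$. Otherwise it follows by moving $x_i$ to $x_j$ inside the polydisc.

Since $(x_i\rho_i-x_j\rho_j)/(x_i-x_j)=z\rho_i\rho_j$, formula (3) becomes
$$\omega_i=\frac1{2\pi i}\oint_{\gamma_1}\frac{\hat w'}{\hat w}\,\rho_i\,\big[(\hat\lambda_i-z)+z\hat b-t\nu\big]dz+O(t).$$
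The first term in the bracket contributes a multiple of $\oint_{\gamma_1}\hat w'/\hat w$. This vanishes because $\hat w(\gamma_1)\subset\mathcal K_1$ avoids $]-\infty,0]$. Finally, $z\hat b-t\nu=\hat w/\hat b$, so uniformly in $i$,
$$\omega_i=\frac1{2\pi i}\oint_{\gamma_1}\frac{\hat w'(z)}{\hat b(z)(z-\hat\lambda_i)}\,dz+O(t).$$
Comparison with (2) proves (iii). □

By (iii), the central limit theorems of [7, 8] for bilinear forms at scale $N^{-1/2}$ also hold for $T$, under their assumptions and Assumption S.

We can also recover the weights of [1]. Let $m$ be the Marchenko–Pastur Stieltjes transform with ratio $M/N$ and scale $\sigma^2$. Put $\Gamma(z)=zm(z)\tilde m(z)$, where $\tilde m=(M/N)m-\nu/(Nz)$.

**Corollary 1.** *In the setting of Theorem 4, if $K=o(N)$, then*
$$\Big\|T-I+\sum_{k=1}^K\frac{\Gamma'(\hat\lambda_k)}{\Gamma(\hat\lambda_k)m(\hat\lambda_k)}\hat u_k\hat u_k^H\Big\|=O_P(K/N).$$

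*Proof.* Since $\tau>\sigma^2\sqrt c$, the contour $\gamma_1$ stays away from the Marchenko–Pastur support and leaves it outside. Put $b=1+tMm$ and $w=zb^2-t\nu b$. The rank inequality and the tightness of centered linear spectral statistics of $WW^H$ [22] give $\hat b-b=O_P(K/N)$ near $\gamma_1$. We may thus replace $\hat w'/\hat b$ by $w'/b$ in (2). The Marchenko–Pastur equation gives $w=1/\Gamma$ and $m=-b/w$, hence $w'/b=\Gamma'/(\Gamma m)$. This function is holomorphic inside $\gamma_1$, and the residue theorem concludes. □

The last result shows that neither the factor $\alpha$ nor the separation condition can be dropped.

**Theorem 5.** *(a) No statistic satisfies $\mathbb E_BT=\Pi$ for all $B$ of rank $K$.*

*(b) Assume $K=o(N)$ and $\limsup\lambda_K<\sigma^2\sqrt c$. Every sequence of statistics with exact nulls satisfies*
$$\liminf_{N\to\infty}\ \sup_{B,\,a}\ \mathbb E_B|a^H(T-\Pi)a|^2>0,$$
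*where $a$ ranges over unit vectors and $B$ over the matrices with nonzero singular values $\sqrt{\lambda_1},\dots,\sqrt{\lambda_K}$.*

*Proof.* (a) Let $T$ satisfy (1), and let $B'$ have rank $K-1$ and noise projector $\Pi'$. Take unit vectors $u\in\ker B'^H$ and $v\in\ker B'$. For real $|y|\le1$, the density of $\Sigma$ under $B'+yuv^H$ is dominated by a multiple of the sum of the densities at $y=\pm1$. The mean of $T$ is therefore continuous at $y=0$.

It follows that $\mathbb E_{B'}T$ is a multiple of $\Pi'-uu^H$ for every such $u$. As $\Pi'$ has rank at least two, $\mathbb E_{B'}T=0$. Hence $\alpha(B'+yuv^H)\to0$ as $y\to0$, which excludes $\alpha\equiv1$.

(b) Give $B'$ the first $K-1$ singular values. Let $E=\sqrt{\lambda_K}\,uv^H$, with $u,v$ independent and uniform on the unit spheres of the two kernels. The mixture of the laws under $B'+E$ has density
$$\Lambda(W)=\mathbb E_E\exp\big((2\operatorname{Re}\operatorname{tr}E^HW-\lambda_K)/t\big)$$
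with respect to the law under $B'$. Put $V=\operatorname{tr}T/(M-K)$. Since $\mathbb E_{B'}V=0$, Cauchy–Schwarz gives
$$1\le\mathbb E_{B'}[\Lambda|V-1|^2]\ \mathbb E_{B'}[1/\Lambda].$$
The first factor is at most $M^2/(M-K)^2$ times the supremum in the statement. It remains to bound the second, which we do by an argument of Talagrand [23].

Let $E'$ be an independent copy of $E$, and let $\xi=\operatorname{Re}\operatorname{tr}(E^HE')/t$. Independent uniform unit vectors in $\mathbb C^p$ satisfy $\mathbb E|u^Hu'|^{2j}\le j!/p^j$. Expanding the exponential gives
$$\mathbb E\,e^{2\vartheta\xi}\le\sum_{j\ge0}\Big(\frac{\vartheta^2\lambda_K^2}{t^2(M-K)(N-K)}\Big)^j,$$
which is bounded for some fixed $\vartheta>1$. Consequently,
$$\mathbb E\Lambda^2=\mathbb E\,e^{2\xi}\le C,\qquad \mathbb E\|\nabla\Lambda\|^2=\frac4t\,\mathbb E[\xi e^{2\xi}]\le\frac Ct .$$
By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal S$ of probability at least $\kappa$ on which $\Lambda\ge1/2$ and $\|\nabla\log\Lambda\|\le C/\sqrt t$. Since $\log\Lambda$ is convex,
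$$\log\Lambda(W)\ge-\log2-C\operatorname{dist}(W,\mathcal S)/\sqrt t .$$
Gaussian concentration now gives $\mathbb E[1/\Lambda]\le C$. □

## 5. DISCUSSIONS AND A WIDEBAND APPLICATION

Exact nulls matter most when null spectra are averaged, as in incoherent wideband MUSIC [24]. Averaging reduces the variance but leaves any bias common to the frequency bins.

Fix $K<M<N$ and distinct angles $\theta_k\in]-\pi/2,\pi/2[$. Consider $J$ independent bins with steering vectors
$$a_j(\theta)=M^{-1/2}\big[e^{-iD_jl\sin\theta}\big]_{l=0}^{M-1},$$
where the $D_j$ lie in a compact subset of $]0,\pi]$. Assume that the $K$ signal eigenvalues of all bins lie in a compact subset of $]0,\infty[$, which may be far below the separation threshold. Let $T_j$ be the estimator (7) of bin $j$. Let $\hat\theta_k$ minimize $J^{-1}\sum_ja_j(\theta)^HT_ja_j(\theta)$ on a compact interval $I_k\subset\,]-\pi/2,\pi/2[$ that contains $\theta_k$ and no other source.

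**Corollary 2.** *In this setting, $\mathbb E|\hat\theta_k-\theta_k|^2=O(1/J)$ as $J\to\infty$.*

*Proof.* The true null spectrum of bin $j$ is at least the Gram determinant of the unit vectors $a_j(\theta),a_j(\theta_1),\dots,a_j(\theta_K)$. The Vandermonde minor formed by the first $K+1$ rows bounds this below by $\kappa(\theta-\theta_k)^2$ on $I_k$. By Theorem 3, the mean of the criterion satisfies a bound of the same form and vanishes at $\theta_k$.

Let $f$ be the centered criterion. Minimality gives $\kappa|\hat\theta_k-\theta_k|\le\sup_{I_k}|f'|$. By the Sobolev inequality and independence,
$$\mathbb E\sup_{I_k}|f'|^2\le C\int_{I_k}\mathbb E\big(|f'|^2+|f''|^2\big)=O(1/J).\qquad\square$$

Thus a one-dimensional search is consistent with a fixed array and a fixed number of snapshots per bin, at any SNR.

The weights (7) are cheap to compute once the SVD is known, but Theorem 4 concerns the filters $\chi_n$. These require the parameters $\tau,\epsilon$ of Assumption S, although a wrong choice does not affect the exact nulls. We give no efficient algorithm for $T_{\chi_n}$ when $K$ grows. By (9), the explicit weights of Lemma 2 approximate it to within $e^{-\kappa n}$ in mean square. The converse in Theorem 5(b) covers neither the critical case $\lambda_K\to\sigma^2\sqrt c$ nor $K$ proportional to $N$. No simulations were carried out.
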